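# Directed polymer "memory model" with intersecting trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the one-dimensional directed polymer "memory model" with a fixed number $p\ge2$ of independent quenched Brownian trajectories and an even short-ranged attraction (of Gaussian decay, or a $\delta$-function). We prove that the intersections of the trajectories contribute a random term of order $\sqrt t\,\log t$ to the free energy of a string of length $t$. This term is proportional to the total intersection local time, and its coefficient is found explicitly in terms of two constants of the single-trajectory problem. At any fixed positive temperature and coupling, the string viewed on the scale $\sqrt t$ retrieves none of the trajectories, but passes through all their intersection points.

## I. Introduction

A directed polymer attracted to one quenched random trajectory was proposed by Dotsenko [1] as a simple model of memory. That paper closes by observing that several independent trajectories must intersect, and regards this as an obstacle to storing them. Here we keep the intersections and ask what they do. How much free energy are they worth, and where does the polymer go in their presence?

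We consider an elastic string $\phi(\tau)$, $0\le\tau\le t$, with $\phi(0)=\phi(t)=0$ and energy
$$H=\int_0^t d\tau\Big\{\tfrac12(\partial_\tau\phi)^2+\sum_{i=1}^pU\big[\phi(\tau)-\varphi_i(\tau)\big]\Big\}.\tag{1}$$
The quenched trajectories $\varphi_i$ are independent Gaussian strings of elasticity $\gamma$ with the same boundary conditions. At inverse temperature $\beta$ we measure transverse lengths in units of $\beta^{-1/2}$, and put $V(x)=-\beta U(x/\sqrt\beta)$ and $\rho=\beta/\gamma$. Then $\varphi_i(\tau)=\sqrt t\,w_i(\tau/t)$, where the $w_i$ are independent Brownian bridges on $[0,1]$ with variance parameter $\rho$. The partition function is
$$Z=\frac1{\sqrt{2\pi t}}\;\mathbf E^{\rm bridge}\exp\Big\{\sum_{i=1}^p\int_0^tV(\phi-\varphi_i)\,d\tau\Big\},\tag{2}$$
where $\phi$ is averaged over a standard Brownian bridge. We write $\langle\dots\rangle$ for the thermal average and $\mathbb E$, $\mathbb P$ for the disorder.

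We assume that either $V$ is continuous, even, not identically zero and $0\le V(x)\le Ce^{-cx^2}$, or $V(x)=u\,\delta(x)$ with $u>0$. This covers the potential of [1] and its short-range limit. To avoid rounding, $t\to\infty$ along even integers.

Two constants of the single-trajectory problem enter the answer. Let $X_n=\log\mathbf E\exp\int_0^nV(\phi-\varphi)\,d\tau$, where $\phi$ and $\varphi$ are Brownian motions started at zero, with variance parameters $1$ and $\rho$, and $\mathbf E$ averages over $\phi$. We will show that the limits
$$f=\lim_{n\to\infty}\frac{\mathbb EX_n}{n},\qquad \sigma^2=\lim_{n\to\infty}\frac{\operatorname{Var}X_n}{n}\tag{3}$$
exist and are strictly positive. Put
$$\mu=\sqrt{2f},\qquad\theta=\arctan\frac{\mu\sqrt\rho}{\sigma},\qquad\kappa=\frac{\sigma\sqrt\rho}{2\theta}.\tag{4}$$
Finally, let $L_{ij}(s,s')=\int_s^{s'}\delta(w_i-w_j)$ be the intersection local time, and let $L_{ij}=L_{ij}(0,1)$.

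**Theorem.** *Fix $p\ge2$, $\rho>0$ and $V$ as above.*

*(A) In $L^1(\mathbb P)$,*
$$\frac{\log Z-ft}{\sqrt t\,\log t}\;\longrightarrow\;\kappa\sum_{i<j}L_{ij}.\tag{5}$$

*(B) Let $\mathcal X$ be the set of points $(s,w_i(s))$ such that $w_i(s)=w_j(s)$ for some $j\ne i$. Let $\Gamma_t$ be the graph of $s\mapsto\phi(st)/\sqrt t$. For every $\epsilon>0$,*
$$\mathbb E\Big\langle\mathbf 1\Big\{\sup_{P\in\mathcal X}\operatorname{dist}(P,\Gamma_t)>\epsilon\Big\}\Big\rangle\longrightarrow0.\tag{6}$$

*(C) Let $q_i=t^{-1}\int_0^t(\phi-\varphi_i)^2d\tau$. Then*
$$\lim_{\epsilon\to0}\ \limsup_{t\to\infty}\ \mathbb E\big\langle\mathbf 1\{\min_iq_i\le\epsilon t\}\big\rangle=0.\tag{7}$$

Since $\mathbb EL_{ij}=\sqrt{\pi/4\rho}$, the average free energy $F$ satisfies
$$-\beta F=\mathbb E\log Z=ft+\big(1+o(1)\big)\,\frac{\sqrt\pi\,\sigma}{8\theta}\,p(p-1)\,\sqrt t\,\log t.\tag{8}$$

The heuristic origin of the logarithm is simple. Between two intersections separated by a time $\ell$, the string gains about $\sqrt\ell$ by choosing the better trajectory. There are about $\sqrt{t/\ell}$ such intervals, so each dyadic scale contributes $\sqrt t$. To obtain the coefficient one must also include jumps between the trajectories at times when they are apart.

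On the lattice, the case $p=1$ is the random walk pinning model, for which the existence and positivity of $f$ in one dimension are due to Birkner and Sun [2]. Models with several moving attractive centres have been studied through their exponential growth rates (see e.g. [3,4]), which do not detect the term (5). In the localized phase of the usual pinning and copolymer models, $\log Z$ has Gaussian fluctuations of order $\sqrt t$ [5,6] and its mean has a bounded finite-size correction [6]. By (5) and (8), both properties fail here.

Several ideas are borrowed. Section III uses approximate additivity and concentration in the spirit of [5,6]. The competition between random gains and the cost of jumps is the Imry–Ma mechanism of the random field Ising chain [7,8]. The coefficient $\kappa$ comes from a reflected Brownian motion in a wedge [9], in the borderline case where the reflection term has infinite variation at the vertex [10,11].

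Section II contains the basic estimates. We then treat a single trajectory (Section III), well separated trajectories (Section IV) and two intersecting trajectories (Section V). The Theorem is proved in Section VI and discussed in Section VII.

## II. Partition functions of a segment

Below, $a,b,k,l,\ell,m,n$ are integers, and integer parts are understood where needed. A *step* is an interval $[k,k+1]$. The constants $C,c>0$ may depend on $V,\rho,p$ and, unless stated otherwise, on parameters that have been fixed. We write $g_\ell$ for the heat kernel and $\mathbf E_{a,x}$ for the Wiener average with $\phi(a)=x$.

For a nonempty set $A\subset\{1,\dots,p\}$ define
$$\mathcal W_A(a,b)=\exp\sum_{i\in A}\int_a^bV(\phi-\varphi_i)\,d\tau,\qquad Z_A(a,x;b,y)\,dy=\mathbf E_{a,x}\big[\mathcal W_A(a,b);\ \phi(b)\in dy\big].\tag{9}$$
The index $A$ is omitted when it contains all the trajectories. Uniformly in the trajectories,
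$$g_{b-a}(y-x)\le Z_A(a,x;b,y)\le e^{C(b-a)}g_{b-a}(y-x),\qquad\mathbf E_{a,x}\mathcal W_A(a,b)^2\le e^{C(b-a)}.\tag{10}$$
For bounded $V$ this is obvious. For $V=u\delta$ the integral in (9) is the $L^2$ limit of its mollified versions. Bounding Gaussian densities by their maxima shows that its $m$-th moment over any bridge of unit length is at most $m!\,C^m/\Gamma(\frac{m+1}2)$. All its exponential moments are therefore uniformly bounded, which gives (10).

By (10) and the Cauchy–Schwarz inequality, a step on which $\phi$ oscillates by more than $R$ has weight at most $Ce^{-cR^2}$.

We use an upper and a lower partition function:
$$N_A(a,b)=\max_{a\le a'\le b'\le b}\ \sup_x\ \mathbf E_{a',x}\mathcal W_A(a',b'),\tag{11}$$
$$z^{ij}_A(a,b)=\inf\big\{Z_A(a,x;b,y):\ |x-\varphi_i(a)|\le1,\ |y-\varphi_j(b)|\le1\big\},\tag{12}$$
with $z_A^{ii}(a,a)=1$. Both increase with $A$. Moreover $z_A^{ij}\le N_A$, $1\le N_A(a,b)\le e^{C(b-a)}$, and for $a<k<b$
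$$N_A(a,b)\le N_A(a,k)N_A(k,b),\qquad z_A^{ij'}(a,b)\ge z_A^{ij}(a,k)\,z_A^{jj'}(k,b).$$
Let $\Delta_A(a)=\max_{i,j\in A}|\varphi_i(a)-\varphi_j(a)|$.

For large $n$ put $\Lambda=\log n$ and
$$\Omega_n=\Big\{|\varphi_i(\tau)-\varphi_i(\tau')|\le\Lambda\sqrt{\max(1,|\tau-\tau'|)}\ \text{ for all }i\text{ and all }\tau,\tau'\in[0,n]\Big\}.\tag{13}$$
For Brownian motions, and for bridges with $n=t$, a union bound gives $\mathbb P(\Omega_n^c)\le Cn^2e^{-c\Lambda^2}$. This is smaller than any power of $1/n$. In the rest of this section we work on $\Omega_n$, with $0\le a<b\le n$.

If $|\varphi_i-\varphi_j|\le d$ at some time in $[a,a+\ell]$, the lower bound in (10) gives
$$\log z_A^{ij}(a,a+\ell)\ge-\frac{(d+4\Lambda\sqrt\ell)^2}{2\ell}-C\Lambda.\tag{14}$$
In particular $z_A^{ii}\ge e^{-C\Lambda^2}$. We next show that
$$N_A(a,b)\le e^{C\Lambda^2}\max_{j,j'\in A}z_A^{jj'}(a,b).\tag{15}$$

Consider any of the averages in (11). Call a step a *contact* with $j\in A$ if $|\phi-\varphi_j|\le\Lambda$ somewhere on it. All other steps together contribute a factor of at most $2$ to $\mathcal W_A$. Let $[k,k+1]$ be the first contact, with $j$, and $[l,l+1]$ the last, with $j'$. There are at most $p^2n^2$ choices, and three cases.

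* If there is no contact, or if $l\le k+1$, the weight is at most $C$.
* If $\phi$ oscillates by more than $\Lambda$ on one of these two steps, the weight is at most $Ce^{-c\Lambda^2}N_A(a,b)$.
* Otherwise the weight is at most $CQ$, where $Q$ is the integral of $Z_A(k+1,y;l,y')$ over $|y-\varphi_j(k+1)|\le3\Lambda$ and $|y'-\varphi_{j'}(l)|\le3\Lambda$.

In the last case, using the free kernel on $[a,k+1]$ and $[l,b]$ gives $z_A^{jj'}(a,b)\ge e^{-C\Lambda^2}Q$. Hence
$$N_A\le Cn^2\big(1+e^{-c\Lambda^2}N_A+e^{C\Lambda^2}\max z_A^{jj'}\big),$$
and (15) follows.

The endpoints can be moved to any prescribed trajectory. For every $i\in A$,
$$\log N_A(a,b)\le\log z_A^{ii}(a,b)+C\big(\Delta_A(a)+\Delta_A(b)+\Lambda^2\big).\tag{16}$$
Indeed, put $\ell_a=\lceil\Delta_A(a)\rceil+1$ and $\ell_b=\lceil\Delta_A(b)\rceil+1$. If $b-a\le\ell_a+\ell_b$, then (16) follows from $N_A\le e^{C(b-a)}$. Otherwise apply (15) on $[a+\ell_a,b-\ell_b]$ and (14) on the two remaining intervals.

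For an event $E$ that depends on $\phi$ in $[a,b]$, let $N_A(a,b;E)=\sup_x\mathbf E_{a,x}[\mathcal W_A(a,b)\mathbf 1_E]$. In the model (2), with $n=t$ and $b<t$, the weight of $E$ is at most $CN(0,a)N(a,b;E)N(b,t)$. On the other hand, $Z\ge z^{11}(0,a)z^{11}(a,b)z^{11}(b,t)$. Since $\Delta(0)=\Delta(t)=0$, eq. (16) gives
$$\langle\mathbf 1_E\rangle\le e^{C_1(\Delta(a)+\Delta(b)+\Lambda^2)}\,\frac{N(a,b;E)}{N(a,b)}.\tag{17}$$
The same proof applies to one trajectory and a string with a free end, with $\Delta=0$.

## III. Single trajectory

In Sections III–V the $\varphi_i$ are independent Brownian *motions* with variance parameter $\rho$. We return to bridges in Section VI.

The variable $N_i(a,b)$ depends only on the increments of $\varphi_i$ in $[a,b]$. By (16), on $\Omega_n$,
$$0\le\log N_i(a,k)+\log N_i(k,b)-\log N_i(a,b)\le C\Lambda^2.\tag{18}$$
Outside $\Omega_n$ this difference is at most $Cn$, so (18) also holds in $L^2$. In the same way, $\|X_n-\log N_i(0,n)\|_2\le C\Lambda^2$ when $X_n$ is built from $\varphi_i-\varphi_i(0)$.

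**Mean and variance.** The sequence $e(n)=\mathbb E\log N_i(0,n)$ is subadditive and satisfies $e(2n)\ge2e(n)-C\log^2(2n)$. Thus $f$ exists, and iteration gives $0\le e(n)-fn\le C\log^2(2n)$. By Jensen's inequality,
$$\mathbb EX_n\ge\int_0^nd\tau\int V(x)\,g_{(1+\rho)\tau}(x)\,dx\ge c\sqrt n$$
for large $n$. Therefore $f>0$.

Let $v(n)$ be the standard deviation of $\log N_i(0,n)$. By (18) and independence, $|v(2n)-\sqrt2\,v(n)|\le C\log^2(2n)$. Hence $v(2^k)=\sigma2^{k/2}+O(k^2)$ for some $\sigma\ge0$. Cutting $[0,n]$ according to the binary expansion of $n$ gives $v(n)=\sigma\sqrt n+O(\Lambda^3)$. This proves that the second limit in (3) exists.

From now on we subtract the extensive part and write
$$G_A^+(a,b)=\log N_A(a,b)-f(b-a),\qquad G_A^-(a,b)=\log z_A^{ii}(a,b)-f(b-a),\quad i=\min A.\tag{19}$$
Then $G_A^-\le G_A^+$, the function $G_A^+$ is subadditive, and $G_A^-$ is superadditive. We abbreviate $G^+_{\{i\}}$ to $G_i$.

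**Concentration.** Let $h(0)=0$ and $\|h\|^2=\int_0^n\dot h^2<\infty$, and put $I_h=\int_0^n\dot h\,d\phi$. In this section $\langle\dots\rangle$ is the thermal average associated with $X_n$. The Cameron–Martin formula gives
$$X_n[\varphi+\lambda h]-X_n[\varphi]=\log\langle e^{-\lambda I_h}\rangle-\tfrac12\lambda^2\|h\|^2.\tag{20}$$
By Jensen's inequality, Cauchy–Schwarz and (10), $\lambda|\langle I_h\rangle|\le Cn+\lambda^2\|h\|^2$ for all $\lambda>0$. Hence the derivative of $X_n$ along $h$ is at most $C\sqrt n\,\|h\|$ in absolute value, for every $\varphi$.

The same holds for the logarithm of every average in (11), with $x$ measured from $\varphi_i(a')$. Thus $G_i(0,n)$ is $C\sqrt n$-Lipschitz in the Cameron–Martin norm. Gaussian concentration [12] states that a $K$-Lipschitz functional deviates from its mean by more than $y$ with probability at most $2e^{-cy^2/K^2}$. Consequently
$$\mathbb P\big(|G_i(0,n)|>x\sqrt n\big)\le Ce^{-cx^2}.\tag{21}$$

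It follows that all moments of
$$\xi_n=\max_i\ \max_{0\le a<b\le n}\frac{|G_i(a,b)|}{n^{1/4}(b-a)^{1/4}}\tag{22}$$
are bounded uniformly in $n$. For dyadic intervals, the probability that some ratio exceeds $x\ge1$ is at most $\sum_\ell C(n/\ell)e^{-cx^2\sqrt{n/\ell}}\le Ce^{-c'x^2}$, where $\ell\le n$ runs over powers of two. A general interval is a union of at most two dyadic intervals of each length, and joining them by (18) costs $O(\Lambda^3)=o(n^{1/4})$. Outside $\Omega_n$ we use $\xi_n\le Cn$.

**Invariance principle.** Jointly in $i$, and uniformly on compact sets of $s\le s'$,
$$\Big(\frac{\varphi_i(sn)-\varphi_i(0)}{\sqrt n},\ \frac{G_i(sn,s'n)}{\sqrt n}\Big)\Longrightarrow\Big(w_i(s),\ \sigma\big[B_i(s')-B_i(s)\big]\Big).\tag{23}$$
Here the $w_i$ are Brownian motions with variance parameter $\rho$, the $B_i$ are standard Brownian motions, and all $2p$ processes are independent.

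To prove this, cut time into blocks of length $\ell=\lceil n^{3/4}\rceil$. By (18) and (22), $G_i$ equals the sum of its centred block values up to a uniform error $o(\sqrt n)$ in probability. The pairs (block value, increment of $\varphi_i$) are independent and identically distributed, with fourth moments $O(\ell^2)$. Their two components are uncorrelated, because $G_i$ is invariant under $\varphi_i\to-\varphi_i$. The functional central limit theorem for triangular arrays gives (23).

**Positivity of $\sigma$.** We first show that, for large $n$,
$$\mathbb E\big\langle(\phi(a)-\varphi(a))^2\big\rangle\le2\Lambda^8\qquad(a\le n/2).\tag{24}$$
Let $m=\lceil\Lambda^3\rceil$ and $E=\{|\phi(a)-\varphi(a)|>\Lambda^4\}$. On $\Omega_n$, a path in $E$ either has no contact in $[a,a+m]$ or oscillates there by more than $\Lambda^4/2$. So $N(a,a+m;E)\le2+e^{Cm-c\Lambda^8/m}\le3$. By (21), $N(a,a+m)\ge e^{fm/2}$ except with probability $Ce^{-cm}$. By (17), $\mathbb E\langle\mathbf 1_E\rangle$ is then smaller than any power of $1/n$. Also $\langle\phi(a)^4\rangle\le Cn^4$ by (10), and the Cauchy–Schwarz inequality gives (24).

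Now cut $[0,n/2]$ into blocks $[a,b]$ of length $\ell=\lceil\sqrt n\rceil$, discarding the remainder. For each block let $\chi=(\varphi(b)-\varphi(a))/\sqrt{\rho\ell}$. Take $\dot h=\mathbf 1_{[a,b]}$ in (20) and differentiate twice. Gaussian integration by parts yields
$$\mathbb E\big[X_n(\chi^2-1)\big]=\frac\rho\ell\,\mathbb E\big[\langle I_h^2\rangle-\langle I_h\rangle^2\big]-\rho.\tag{25}$$
Since $I_h=\phi(b)-\phi(a)$, eq. (24) bounds the mean thermal variance by $8\Lambda^8$. So (25) is at most $-\rho/2$ for large $n$.

The variables $\chi^2-1$ of different blocks are orthogonal, so Bessel's inequality gives $\operatorname{Var}X_n\ge c\sqrt n$. If $\sigma$ were zero, this variance would be $O(\Lambda^6)$. Therefore $\sigma>0$.

## IV. Well separated trajectories

Fix $\delta>0$ and $0<\mu'<\mu$. Divide $A$ into groups, and suppose that trajectories of different groups are at distance at least $\delta\sqrt n$ at all integer times in $[a,b]\subset[0,n]$.

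An *itinerary* consists of times $a=a_0\le b_0<a_1\le b_1<\dots<a_J\le b_J=b$ and groups $\alpha_0,\dots,\alpha_J$. We call $[a_j,b_j]$ its pieces and $[b_{j-1},a_j]$ its junctions. Let $d_j$ be the distance between the groups $\alpha_{j-1}$ and $\alpha_j$ at time $b_{j-1}$, with $d_j=\infty$ if they are the same group. The value of the itinerary is
$$\mathcal V=\sum_{j=0}^JG^+_{\alpha_j}(a_j,b_j)-\sum_{j=1}^J\Big[\min\{\mu'd_j,\,c_0n\}+c_0(a_j-b_{j-1})\Big].\tag{26}$$
We claim that for small $c_0>0$ and large $n$, on $\Omega_n$,
$$G_A^+(a,b)\le\max\mathcal V+C.\tag{27}$$

Choose $\mu''<\mu$ and $0<\varepsilon<1/4$ with $\mu''(1-4\varepsilon)>\mu'$, and put $R=\varepsilon\delta\sqrt n$. Give an integer time the *label* $\alpha$ if $\phi$ is then within $2R$ of a trajectory of group $\alpha$. A time has at most one label. Call a step *long* if $\phi$ oscillates on it by more than $R$. On any other step we may keep only the potential of the group that labels its initial time. Altogether this changes the weight by a factor of at most $2$.

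Each path determines an itinerary. The long steps are junctions. In each stretch between them, every interval joining two successive labelled times with different labels is also a junction. Each remaining piece carries at most one label, which we take as $\alpha_j$; the choice is arbitrary if there is none. By the Markov property, the weight of the paths with a given decomposition is bounded by a product of three kinds of factors.

* A piece contributes $N_{\alpha_j}(a_j,b_j)$.
* A long step contributes $Ce^{-cR^2}$.
* A junction of the second kind, of length $\ell$, feels the potential on its first step only, and requires a displacement of at least $(1-4\varepsilon)d_j-\Lambda\sqrt\ell$. By (10) and the exponential Chebyshev inequality it contributes
$$C\exp\big\{-\mu''(1-4\varepsilon)d_j+\mu''\Lambda\sqrt\ell+\tfrac12\mu''^2\ell\big\}.$$

Recall that $\mu''^2/2<f$ and $d_j\ge\delta\sqrt n$. After multiplication by $e^{-f\ell}$, the factor of either kind of junction is therefore at most $n^{-3}$ times the exponential of minus its bracket in (26). There are at most $2pn^2$ choices per junction, so the sum over decompositions costs a bounded factor. For the subintervals $[a',b']$ in (11), we extend the first and last pieces to $a$ and $b$, which can only increase their factors $N$. This proves (27).

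*Remark.* Let $E$ be the event that $\phi$ comes within $R/2$ of a trajectory of group $\alpha$ during $[a,b]$. On $E$ there is a long step or a time with label $\alpha$. Hence $\log N_A(a,b;E)-f(b-a)$ obeys the bound (27) even if the itineraries with $J=0$ and $\alpha_0\ne\alpha$ are omitted.

**Bound in one window.** There are random variables $\eta_n\ge0$, depending only on the increments in $[0,n]$ and with all moments bounded uniformly in $n$, such that for all $[a,b]\subset[0,n]$
$$G_A^-(a,b)\ge-\eta_n\sqrt n,\qquad G_A^+(a,b)\le\eta_n\sqrt n.\tag{28}$$
The first inequality always holds. The second holds if all trajectories of $A$ are at least $\delta\sqrt n$ apart at the times $a,\dots,b-1$.

On $\Omega_n$, the first follows from (16) and (22), applied to the trajectory $\min A$. For the second, use (27) on $[a,b-1]$ with one trajectory per group; the last step adds at most $C$. By (22),
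$$\mathcal V\le\sqrt n\,\big[\xi_n(J+1)^{3/4}-cJ\big]\le C(1+\xi_n^4)\sqrt n.$$
Outside $\Omega_n$, or for bounded $n$, eq. (10) bounds $|G_A^\pm|$ by $C(n+\max_i\operatorname{osc}_{[0,n]}(\varphi_i)^2)$, which is sufficient.

**A rough bound without separation.** Uniformly in the starting points, for $n\ge2$,
$$\|G_A^\pm(0,n)\|_2\le C\sqrt n\,\log n.\tag{29}$$
By (28), only an upper bound on $G_A^+$ is needed. Call an interval of length $\ell$ *clear* if all trajectories stay at least $\sqrt\ell$ apart on it. Start from the binary decomposition of $[0,n]$, and keep halving every interval of length greater than one that is not clear. By (28), each final interval $I$ contributes at most $\eta_I\sqrt{|I|}$. Here $\eta_I$ is the variable $\eta$ of the window $I$, enlarged by a constant when $|I|=1$. The initial intervals contribute $O(\sqrt n)$ in $L^2$. Every other final interval is a half of an interval that is not clear.

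Fix a dyadic length $\ell$. Let $Q_k$ be the sum of the variables $\eta$ of the two halves of $[k\ell,(k+1)\ell]$ if this interval is not clear, and zero otherwise. Let $\mathcal F_\tau$ be the filtration of the trajectories. By Cauchy–Schwarz,
$$\mathbb E[Q_k+Q_k^2\mid\mathcal F_{k\ell}]\le C\sum_{i<j}e^{-c(\varphi_i(k\ell)-\varphi_j(k\ell))^2/\ell}.$$
Hence $\mathbb E[Q_k+Q_k^2\mid\mathcal F_{k'\ell}]\le C(1+k-k')^{-1/2}$ for $k'\le k$. Expanding the square gives $\mathbb E(\sum_{k<n/\ell}Q_k)^2\le Cn/\ell$. Each of the $O(\log n)$ lengths thus contributes $O(\sqrt n)$ in $L^2$, which proves (29).

## V. Two intersecting trajectories

In this section $A=\{1,2\}$, $D=\varphi_1-\varphi_2$, and
$$S(a,b)=\sum_{a\le k<b}\frac1{1+|D(k)|}.$$
We will show that $G^\pm$ is close to $\kappa S$.

**One stage.** Fix $M>1$. Let $D(0)=r\ge1$, and let $\nu$ be the first integer time at which $D/r\notin(1/M,M)$. The variable $\nu/r^2$ has an exponential tail uniformly in $r$, and $\mathbb E\nu\ge cr^2$. Moreover,
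$$\zeta:=\max_{0\le a<b\le\nu}\big(|G^+|+|G^-|+S\big)(a,b)\qquad\text{satisfies}\qquad\mathbb E\zeta^2\le Cr^2.\tag{30}$$
Indeed, cut time into windows of length $n=\lceil r^2\rceil$ and apply (28) in each, with $\delta=1/(2M)$. Sub- and superadditivity give $\zeta\le Cr\sum_{k\le\nu/n}(1+\eta^{(k)})$, where $\eta^{(k)}$ belongs to the $k$-th window. The tail of $\nu$ and the Cauchy–Schwarz inequality give (30).

With the processes of (23), let $d(s)=1+w_1(s)-w_2(s)$, and let $\nu_*$ be its exit time from $(1/M,M)$. We claim that as $r\to\infty$,
$$\frac{G^+(0,\nu)}r\Longrightarrow\mathcal G:=\sup_\iota\Big\{\sigma\int_0^{\nu_*}dB_{\iota(s)}(s)-\mu\sum_jd(s_j)\Big\}.\tag{31}$$
Here $\iota$ runs over $\{1,2\}$-valued functions with finitely many switching times $s_j$. The integral is the sum of the increments of $B_1$ or $B_2$ between switches. The $B_i$ are Hölder continuous and $d\ge1/M$. So only a bounded (random) number of switches matters, and $\mathcal G$ is finite and continuous in $\mu$.

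To prove (31), take $n$ to be a large multiple of $r^2$, so that $\nu\le n$ with probability close to one. By Skorokhod's representation we may assume that (23) holds almost surely. Then $\nu/r^2\to\nu_*$.

For the upper bound apply (27) on $[0,\nu-1]$. Compare the best itinerary with one having $J=0$, using (22). This shows that $J$ is bounded in probability, that all junctions have length $O(r)$ in probability, and that with probability tending to one none is charged $c_0n$. Hence $\max\mathcal V/r$ is asymptotically at most the right side of (31) with $\mu'$ in place of $\mu$. Now let $\mu'\uparrow\mu$.

For the lower bound take a nearly optimal $\iota$ with distinct switching times in $(0,\nu_*)$. Perform the $j$-th switch during $\ell=\lceil r\,d(s_j)/\mu\rceil$ steps. By (14) its cost, including the subtracted term $f\ell$, is at most
$$\frac{r^2d(s_j)^2}{2\ell}+f\ell+o(r)=\mu\,r\,d(s_j)+o(r).$$
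Between switches use (16) for a single trajectory. Multiplying the factors $z$ completes the proof of (31).

By (30), the expectations in (31) converge too. Similarly $\mathbb ES(0,\nu)/r\to s_M$, where Itô's formula gives
$$s_M=\mathbb E\int_0^{\nu_*}\frac{ds}{d(s)}=\frac1\rho\,\mathbb E\big[d(\nu_*)\log d(\nu_*)\big]=\frac{M-1}{M+1}\,\frac{\log M}\rho.\tag{32}$$
Note also that $\mathbb E\,d(\nu_*)=1$.

**Solution of the limit problem.** Let $Y_i(s)$ be the supremum in (31) taken on $[0,s]$ over functions with final state $i$, a switch at time $s$ being allowed. The $Y_i$ are adapted. They are continuous because the number of relevant switches is bounded. Also $|Y_1-Y_2|\le\mu d$ and $\mathcal G=\max_iY_i(\nu_*)$. Decomposing at the last switch gives, for $j\neq i$,
$$P_i(s):=Y_i(s)-\sigma B_i(s)=\max\Big\{0,\ \sup_{s'\le s}\big[Y_j(s')-\mu d(s')-\sigma B_i(s')\big]\Big\}.\tag{33}$$
Thus $P_i$ is nondecreasing and grows only when $Y_i=Y_j-\mu d$.

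Consider the point
$$\omega=x+\mathrm iy,\qquad x=\frac d{\sqrt{2\rho}},\qquad y=\frac{Y_1-Y_2}{\sigma\sqrt2}.$$
It is a standard planar Brownian motion plus the vertical term $\mathrm i(P_1-P_2)/(\sigma\sqrt2)$, and it stays in the wedge $|\arg\omega|\le\theta$. The process $P_1$ grows only on the lower side of the wedge, and $P_2$ only on the upper side.

The function $\Phi=\operatorname{Re}(\omega\log\omega)$ is harmonic, and $\partial_y\Phi=-\arg\omega$. Up to time $\nu_*$ the point $\omega$ stays in a compact set on which $\Phi$ is smooth, and $\mathbb E\nu_*<\infty$. Itô's formula therefore gives
$$\mathbb E\,\Phi(\omega(\nu_*))-\Phi(\omega(0))=\frac\theta{\sigma\sqrt2}\,\mathbb E\big[P_1(\nu_*)+P_2(\nu_*)\big].$$
In the wedge $|\Phi-x\log x|\le Cx$. By (32) and $\mathbb E\,d(\nu_*)=1$, the left side equals $\sqrt{\rho/2}\,s_M+O(1)$, uniformly in $M$. Furthermore $\mathbb EB_i(\nu_*)=0$, and $\mathcal G$ differs from $\frac12(Y_1+Y_2)(\nu_*)$ by at most $\frac\mu2d(\nu_*)$. We obtain
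$$\mathbb E\,\mathcal G=\kappa\,s_M+O(1)\qquad\text{uniformly in }M.\tag{34}$$

By (16) with $n=\lceil r^3\rceil$, the difference $(G^+-G^-)(0,\nu)$ is at most $C(r+|D(\nu)|+\log^2r)$ with probability tending to one, where $C$ does not depend on $M$. The exceptional event is negligible by (30), and $\mathbb E|D(\nu)|/r\to1$. Hence there is a constant $C_2$, *independent of $M$*, such that
$$\limsup_{r\to\infty}\frac1r\,\Big|\mathbb E\big[G^\pm(0,\nu)-\kappa S(0,\nu)\big]\Big|\le C_2.\tag{35}$$

**Summation over stages.** Fix $\epsilon>0$, and choose $M$ with $\epsilon s_M>C_2$. By (35) there is $r_0\ge1$ such that for $r\ge r_0$
$$\mathbb E\big[G^+-(\kappa+\epsilon)S\big](0,\nu)\le0\le\mathbb E\big[G^--(\kappa-\epsilon)S\big](0,\nu).$$

Now let $D(0)=0$, and define stopping times $0=\nu_0<\nu_1<\dots$ as follows. If $|D(\nu_m)|<r_0$, put $\nu_{m+1}=\nu_m+1$. Otherwise $\nu_{m+1}$ is the first later integer time at which $D/D(\nu_m)\notin(1/M,M)$. Let $\zeta_m$ be the maximum (30) for the $m$-th stage. For both kinds of stage,
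$$\mathbb E[\zeta_m^2\mid\mathcal F_{\nu_m}]\le C\,\mathbb E[\nu_{m+1}-\nu_m\mid\mathcal F_{\nu_m}].$$
Given $\mathcal F_t$, the stage in progress at time $t$ has mean remaining duration at most $C(1+D(t)^2)$. Therefore $\mathbb E\sum_{\nu_m\le t}\zeta_m^2\le Ct$.

Any $[a,b]\subset[0,t]$ consists of consecutive complete stages and at most two partial ones. By subadditivity, $[G^+-(\kappa+\epsilon)S](a,b)$ is at most the sum of three terms.

* The partial stages give at most $C\max_{\nu_m\le t}\zeta_m$.
* The complete stages, centred by their conditional means, give an increment of a martingale whose total variance is at most $Ct$.
* The conditional means give at most $C\,\#\{k\le t:|D(k)|<r_0\}$.

The maximum of each term over $a,b$ has mean $O(\sqrt t)$; for the second this is Doob's inequality. The argument for $G^-$ is the same, with superadditivity. Thus, uniformly in $[a,b]\subset[0,t]$,
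$$(\kappa-\epsilon)S-O_{\mathbb P}(\sqrt t)\le G^-\le G^+\le(\kappa+\epsilon)S+O_{\mathbb P}(\sqrt t).\tag{36}$$

It remains to evaluate $S$. Replacing the sum by an integral produces an error of mean at most $C\sum_{k\le t}\mathbb E(1+|D(k)|)^{-2}=O(\sqrt t)$. Write $\varphi_i(\tau)=\sqrt t\,w_i(\tau/t)$, and let $L^y$ be the occupation density of $w_1-w_2$ at level $y$. The integral over $[st,s't]$ equals
$$\sqrt t\int\frac{L^y(s,s')\,dy}{t^{-1/2}+|y|}.$$
The local time has compact support and is Hölder continuous in $y$, uniformly in time [13]. So this integral is $\sqrt t\,[L_{12}(s,s')\log t+O_{\mathbb P}(1)]$. Since $\epsilon$ was arbitrary,
$$\frac{G^\pm_{\{1,2\}}(st,s't)}{\sqrt t\,\log t}\longrightarrow\kappa L_{12}(s,s')\qquad\text{in probability}.\tag{37}$$

## VI. Several trajectories: free energy and retrieval

Let $\varphi_i(\tau)=\sqrt t\,w_i(\tau/t)$, where the $w_i$ are still Brownian motions started at zero. We first prove that for every $A$ and fixed $0\le s<s'\le1$,
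$$\frac{G_A^\pm(st,s't)}{\sqrt t\,\log t}\longrightarrow\kappa\sum_{i<j,\ i,j\in A}L_{ij}(s,s')\qquad\text{in probability}.\tag{38}$$

By (16), $G_A^+-G_A^-=O_{\mathbb P}(\sqrt t)$. Both functions are therefore additive over any fixed number of blocks, up to $O_{\mathbb P}(\sqrt t)$. By (29), the interval $[0,\epsilon]$ contributes $O_{\mathbb P}(\sqrt\epsilon)$ to both sides of (38). So we may assume $s>0$.

The differences associated with two distinct pairs form a nondegenerate planar Brownian motion, which does not return to the origin. Hence, with probability close to one for small $\delta$, there is no time in $[s,s']$ at which two distinct pairs of the $w_i$ are both within distance $\delta$. Choose $\delta'\le\delta/3$ to be a small multiple of $\delta$. Cut $[s,s']$ into finitely many blocks so short that, with probability close to one, each $w_i$ oscillates by at most $\delta'$ on a block, and $|G_i|\le\delta'\sqrt t$ on all its subintervals. This is possible by (22).

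If no pair of $A$ comes within $\delta'$ on a block, then $G_A^\pm=O_{\mathbb P}(\sqrt t)$ there by (28), and none of the local times grows.

Otherwise one pair $\alpha$ stays within $3\delta'$ throughout the block, and all other pairs stay more than $\delta$ apart. Apply (27) with $n=t$ and $\mu'=\mu/2$, taking as groups $\alpha$ and the remaining single trajectories. For a given itinerary, apply (16) to each piece labelled $\alpha$. On the complementary intervals use $G_\alpha^-\ge G_{\min\alpha}-C\Lambda^2$. Superadditivity of $G^-_\alpha$ then gives
$$\sum_{j:\ \alpha_j=\alpha}G_\alpha^+(a_j,b_j)\le G_\alpha^+(\text{block})+C(J+1)\delta'\sqrt t.$$
Every other piece contributes at most $\delta'\sqrt t$, while every junction costs at least $\mu\delta\sqrt t/2$. For small $\delta'/\delta$ it follows that on this block
$$G_\alpha^+\le G_A^+\le G_\alpha^++C\sqrt t.$$
Only the local time of $\alpha$ grows on the block, and (37) applies to it. Summing over blocks proves (38).

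**Proof of (A).** We now return to bridges. On $[0,s'']$ with $s''<1$, their law has density at most $(1-s'')^{-p/2}$ with respect to that of Brownian motions. So (29) and (38) remain valid on such intervals.

Let a tilde refer to the time-reversed trajectories, which have the same law. Cut the string at $t/2$, and use (10) on one step for the upper bound. This gives
$$G^-(0,\tfrac t2)+\tilde G^-(0,\tfrac t2)\le\log Z-ft\le G^+(0,\tfrac t2)+\tilde G^+(0,\tfrac t2)+C.\tag{39}$$
By (38), the convergence (5) holds in probability. By (29) the left side of (5) is bounded in $L^2$, so the convergence also holds in $L^1$. ∎

**Proof of (B).** Fix $i$ and $0<s<s'<1$. Let $E$ be the event that $|\phi-\varphi_i|>\log t$ throughout $[st,s't]$. Then $N(st,s't;E)\le2N_A(st,s't)$, where $A$ contains all trajectories except $i$. Equations (17) and (38) give
$$\langle\mathbf 1_E\rangle\le\exp\Big\{-\sqrt t\,\log t\,\Big[\kappa\sum_{j\ne i}L_{ij}(s,s')+o_{\mathbb P}(1)\Big]\Big\}.\tag{40}$$
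Almost surely, the support of the local time is the whole zero set of $w_i-w_j$ [13]. So the sum in (40) is positive whenever $w_i$ meets another trajectory in $(s,s')$.

Apply this to every $i$ and to the finitely many intervals $(k/K,(k+2)/K)$ with $1\le k\le K-3$. These intervals cover all times except those within $1/K$ of the ends, where the string is pinned. With probability tending to one, every point of $\mathcal X$ is thus within
$$\frac2K+\max_i\ \sup_{|s-s'|\le2/K}|w_i(s)-w_i(s')|+o(1)$$
of $\Gamma_t$. Letting $K\to\infty$ proves (6). ∎

**Proof of (C).** It suffices to treat one index $i$. Choose $j\ne i$. For the Brownian motions in (23), let $\Delta_w(s)$ be the diameter of $\{w_1(s),\dots,w_p(s)\}$. Consider the event that no two $w$'s meet in $[s,2s]$ and
$$\sigma(B_j-B_i)(2s)-\sigma(B_j-B_i)(s)>C_1\big(\Delta_w(s)+\Delta_w(2s)\big).$$
Its probability does not depend on $s$, and it is positive because $\sigma>0$. By Blumenthal's zero-one law, the event almost surely occurs for infinitely many $s=2^{-k}$.

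Now use (23) and the bounded density of the bridges on $[0,1/2]$. For large $k_0$, small $\delta$ and large $t$, with probability arbitrarily close to one, some window $[a,b]=[2^{-k}t,2^{1-k}t]$ with $2\le k\le k_0$ has two properties. All trajectories are at least $\delta\sqrt t$ apart in it, and
$$G_j(a,b)-G_i(a,b)\ge C_1\big(\Delta(a)+\Delta(b)\big)+\delta\sqrt t.\tag{41}$$

Cut this window into $K$ equal blocks. By (22), for large fixed $K$ we may assume that $|G_l|\le\mu\delta\sqrt t/6$ for all $l$, on all subintervals of a block. Take one trajectory per group and $\mu'=\mu/2$ in (26). Every itinerary of a block with $J\ge1$ then has
$$\mathcal V\le(J+1-3J)\,\mu\delta\sqrt t/6\le G_i(\text{block}).$$

Let $E$ be the event that $\phi$ comes within $R/2$ of $\varphi_i$ in every block, with $R$ as in Section IV. By the Remark in that section and (18),
$$\log N(a,b;E)-f(b-a)\le G_i(a,b)+CK\Lambda^2.$$
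Since $G^+\ge G_j$, equations (17) and (41) give $\langle\mathbf 1_E\rangle\le e^{-\delta\sqrt t/2}$ for large $t$.

Outside $E$, the string stays at distance at least $R/2$ from $\varphi_i$ during a whole block. Both $R^2$ and the block length are at least fixed multiples of $t$. Hence $q_i\ge ct$, with $c>0$ depending only on $k_0,\delta,K$ and the model. This proves (7). ∎

## VII. Discussion

Storing a fixed number of independent trajectories leaves the extensive free energy of the model unchanged, but it changes the size and the law of the fluctuations:
$$\log Z=ft+\frac{\sigma\sqrt\rho}{2\arctan\big(\sqrt{2f\rho}/\sigma\big)}\,\Big(\sum_{i<j}L_{ij}\Big)\sqrt t\,\log t+o_{\mathbb P}(\sqrt t\,\log t).\tag{42}$$
For $p=2$, the local time of a Brownian bridge has the Rayleigh law. The limit in (5) is then $\sigma\mathcal R/(2\sqrt2\,\theta)$, with $\mathbb P(\mathcal R>x)=e^{-x^2/2}$. The potential enters only through $f$ and $\sigma$. We have not computed these two constants in closed form, and the replica expressions of [1] are not used.

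The logarithm also explains the shape of the string. A jump to a distant trajectory costs a free energy of order $\sqrt t$, while missing a cluster of intersections costs order $\sqrt t\log t$. For $p\ge3$ the string therefore leaves the trajectory it is following in order to visit intersections of two others. By (7), the retrieval parameter $1/(1+q_i)$ of [1] tends to zero even for the best matching trajectory.

Two questions are left open. One is the limiting law of the string between the intersection points. The other is the case in which $p$ grows with $t$, where different pairs are close at the same time and the string cannot be expected to visit them all.
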